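# Polynomial-Size Observer Banks for Safe Control of Eigenvalue Observable Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unknown but fixed set of at most $s$ out of $p$ sensors is attacked, a standard defense runs one estimator on each of the $\binom ps$ sensor subsets that might be intact. We ask how few observable subsets, chosen before any data is seen, guarantee that one of them is intact. For $q$-eigenvalue observable linear systems with $q\ge s$ and $r$ distinct eigenvalues, the worst-case answer is $s\,r^{s/(q+1)}$, up to factors polylogarithmic in $qr$ and regardless of $p$. A randomized polynomial-time algorithm finds such a bank of subsets with high probability. For these systems, the bank gives a polynomial-time safety filter under measurement noise bounded by $\epsilon$. The filter ensures safety as long as it is feasible. It is no more conservative than the exact filter designed for noise level $(1+2\kappa)\epsilon$, where $\kappa$ is the noise gain of the single-sensor estimates. In the worst case, any smaller constant factor requires exponentially many convex sets and, under the Almost-Exponential Time Hypothesis, superpolynomial time.

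## I. Introduction

A safety filter corrects a nominal input so that a control barrier function (CBF) condition holds [5], [6]. If some sensors are attacked, the condition must hold at every state that the data leaves plausible. Under *severe* attacks, where the system is not $2s$-sparse observable, several distant states may be plausible at once [2].

A common way to account for these states is to enumerate sensor subsets. This device underlies banks of observers [7] and of Kalman filters [8], set-based estimators [9], and the safety filters of [2], [3]. It accommodates noise easily, but its cost is combinatorial. When the state is uniquely recoverable, the cost can be reduced by satisfiability solvers [10], partial observers [11], or set covering [12]. The last of these shortens the list of subsets itself, and is the closest predecessor of our question. However, a construction that relies only on every $p-q$ sensors being observable needs at least $\binom ps/\binom qs$ subsets, so it saves nothing when $q=s$.

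A second approach decomposes the system into its $r$ generalized eigenspaces. If each eigenvalue is observed by $2s+1$ sensors, majority voting recovers the state [4]. Tan, Ong, Tabuada and Ames [1] treat the case of $q+1$ sensors per eigenvalue, with $s\le q\le2s$. Their exact algorithm examines combinations of candidates from all eigenspaces, with a stated worst-case count of $\lfloor (q+1)/(q+1-s)\rfloor^r$. Their fast algorithm uses a conservative bound instead. Both assume noise-free data, and the later treatment of noise in [3] returns to all $\binom ps$ subsets.

This paper uses the eigenvalue structure of [1] to choose the subsets themselves. We call a family of observable sensor subsets a *bank* if every attack leaves one member untouched. The contributions are the following.

1. For $q$-eigenvalue observable systems with $q\ge s$, we determine the worst-case size of a smallest bank. It is $s\,r^{s/(q+1)}$ up to polylogarithmic factors, uniformly in $s$, $q$ and $r$, and a sampling algorithm attains it with high probability (Theorems 1 and 2).
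2. For $q$-sparse observable systems with $q\ge s$, we bound the bank size by a sum over the eigenspaces. The bound is polynomial when the geometric multiplicities are bounded (Theorem 3).
3. For eigenvalue observable systems with bounded measurement noise, we obtain a polynomial-time filter whose conservatism is at most an inflation of the noise level by $1+2\kappa$. This factor is worst-case optimal for unions of polynomially many convex sets and, under a complexity hypothesis, for polynomial-time algorithms (Theorems 4 and 5).

Combinatorially, the first result concerns covering all $s$-sets of vertices by independent sets in a $(q+1)$-uniform hypergraph with $r$ edges. For $s=1$ this is the chromatic number, whose extremal order $r^{1/(q+1)}$ for fixed $q$ is classical [13]. For general $s$, the closest result we know is the intersection inequality of Boros, Gurvich, Khachiyan and Makino [14]. It bounds by $(q+1)r$ the size of a family of $s$-sets in which every pairwise union contains an edge. That packing bound does not produce a cover, but its double-counting proof suggested the weights in Algorithm 2. We also use Russo's formula [15] and the deletion argument for Turán numbers [16].

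**Notation:** We write $[w]=\{1,\dots,w\}$. The $k$th row of a matrix $K$ is $K_k$, and $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm. A set of sensors used as a subscript denotes stacking over that set. One set *avoids* another if they are disjoint. Running times count arithmetic operations and random draws, with the eigendecomposition of $A$ given.

## II. Preliminaries and problem formulation

We study the system

$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y_i(\tau)=C_ix(\tau)+e_i(\tau)+v_i(\tau),\quad i\in[p],\tag{1}$$

with state $x\in\mathbb R^n$. As in [4], a sensor may have several outputs. The noise satisfies $\|v_i(\tau)\|_\infty\le\epsilon$ for a known $\epsilon\ge0$. The attack signals $e_i$ are arbitrary on an unknown, fixed set of at most $s$ sensors, where $s\ge1$, and vanish elsewhere. The attacker knows the system and the defense, including the outcome of every offline random choice. The safe set is $\mathcal C=\{x:h(x):=Hx+g\ge0\}$, with $H\in\mathbb R^{l\times n}$.

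### A. Observability and banks

A set $\Gamma\subseteq[p]$ is *observable* if $(A,C_\Gamma)$ is observable. Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $A$, and define

$$\nu_j(\Gamma)=\dim\{\xi\in\mathbb C^n: A\xi=\lambda_j\xi,\ C_i\xi=0\text{ for all }i\in\Gamma\}.$$

Thus $\nu_j:=\nu_j(\emptyset)$ is the geometric multiplicity of $\lambda_j$. By the Popov–Belevitch–Hautus test, $\Gamma$ is observable if and only if $\nu_j(\Gamma)=0$ for all $j$. Sensor $i$ *observes* $\lambda_j$ if $\nu_j(\{i\})=0$.

**Definition 1** ([1], [4]). The system is *$q$-sparse observable* if every set of $p-q$ sensors is observable. It is *$q$-eigenvalue observable* if every eigenvalue is observed by at least $q+1$ sensors.

The second property implies the first, and they coincide when all $\nu_j=1$ [4].

**Definition 2.** An *$s$-bank* is a family $\mathcal B$ of observable sets such that every $\Delta\subseteq[p]$ with $|\Delta|\le s$ is avoided by some member of $\mathcal B$.

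An $s$-bank exists exactly when the system is $s$-sparse observable. If each member drives an observer, then one of these observers never receives an attacked measurement, whatever the noise model. Throughout, $q\ge s$ and

$$d=q+1,\qquad \theta=\frac sd,\qquad L=\frac d{d-s}.$$

### B. Plausible states and the safety filter

We use a receding window of $t+1$ measurements, $t\ge n$, and number time from the start of the window. Let $\mathcal O_i$ stack $C_i,C_iA,\dots,C_iA^t$, and put $\mathcal O=\mathcal O_{[p]}$. Let $Y_i$ stack the outputs of sensor $i$ after the known response to the inputs is subtracted. The plausible initial states are [3]

$$\mathcal X(\epsilon)=\{x:\ \|Y_i-\mathcal O_ix\|_\infty\le\epsilon\text{ for at least }p-s\text{ sensors }i\}.\tag{2}$$

This set contains $x(0)$, and it is compact under $s$-sparse observability.

Fix $\gamma\in(0,1)$. As in [1], the CBF condition $h(Ax+Bu)\ge(1-\gamma)h(x)$ holds at all plausible current states if and only if

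$$HBu\ge M(\epsilon)+Q,\qquad [M(\epsilon)]_k=\max_{x\in\mathcal X(\epsilon)}K_kx.\tag{3}$$

Here $K=K'A^t$, $K'=H((1-\gamma)I-A)$, and $Q=K'\sum_{\tau<t}A^{t-1-\tau}Bu(\tau)-\gamma g$. The *exact filter at level $\epsilon$* minimizes $\|u-u_{\rm nom}\|$ subject to (3).

**Problem 1.** Determine how small an $s$-bank can be, and construct a small one efficiently.

**Problem 2.** Efficiently compute $\widehat M$ with $M(\epsilon)\le\widehat M\le M(c\epsilon)$, for a factor $c$ that is as small as possible.

## III. Polynomially many sensor subsets suffice

This section addresses Problem 1. We first give upper and lower bounds for eigenvalue observable systems, and then consider sparse observable systems.

### A. Sampling a bank

Let the system be $q$-eigenvalue observable. For each $j$, fix a set $S_j$ of exactly $d$ sensors that observe $\lambda_j$. Put $\Omega=\bigcup_jS_j$, so that $d\le|\Omega|\le dr$. A *transversal* is a set that meets every $S_j$. Every transversal is observable.

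Adding random sensors until they form a transversal is not enough. For example, let $q=s$, and let the sets $S_j$ consist of the $s$ attacked sensors and one private sensor each. This procedure then avoids the attack with probability only $1/\binom{s+r}{s}$. Algorithm 1 therefore also draws sets that use just one sensor of some $S_j$.

> **Algorithm 1** (Bank for a $q$-eigenvalue observable system)
>
> Repeat the following $N$ times independently, and return all sets produced.
>
> 1. Draw a uniform ordering of $\Omega$. Independently, draw a uniform $j\in[r]$ and then a uniform $i\in S_j$.
> 2. Let $\Gamma^0$ be the shortest initial segment of the ordering that is a transversal.
> 3. Starting from $\{i\}$, add the sensors of $\Omega\setminus S_j$ in order until the set is a transversal. Call it $\Gamma^1$.

Step 3 terminates because $\{i\}\cup(\Omega\setminus S_j)$ omits only $d-1$ sensors of $\Omega$. The next lemma shows that no attack makes both samples unlikely to succeed.

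**Lemma 1.** *Let $\Delta\subseteq\Omega$ have $s$ elements, and put $\eta=\min_j|S_j\setminus\Delta|$. Let $\pi_0$ and $\pi_1$ be the probabilities that $\Gamma^0$ and $\Gamma^1$, respectively, avoid $\Delta$. Then*

$$\max\{\pi_0,\pi_1\}\ge\frac{\eta}{2d\,r^\theta\ln(6r)}.$$

*Proof.* Generate the ordering by giving the sensors of $\Omega$ independent exponential arrival times of rate one. Let $R_z$ be the set that has arrived by time $z$, and define

$$F(z)=\Pr[R_z\setminus\Delta\text{ is a transversal}].$$

If this event occurs and no sensor of $\Delta$ has arrived, then $\Gamma^0$ avoids $\Delta$. By independence,

$$F(z)\le \mathrm e^{sz}\pi_0.\tag{4}$$

For $i\in S_j\setminus\Delta$, let $f_{j,i}(z)$ be the probability that $\{i\}\cup(R_z\setminus(\Delta\cup S_j))$ is a transversal. Suppose that this event occurs, that Step 1 draws $(j,i)$, and that no sensor of $\Delta\setminus S_j$ has arrived by time $z$. Then $\Gamma^1$ avoids $\Delta$. The three events are independent, so

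$$\pi_1\ge\frac1{dr}\sum_j\sum_{i\in S_j\setminus\Delta}\mathrm e^{-z|\Delta\setminus S_j|}f_{j,i}(z).\tag{5}$$

We next bound $F'$. Call $i\in\Omega\setminus\Delta$ *pivotal* if $T=R_z\setminus(\Delta\cup\{i\})$ is not a transversal but $T\cup\{i\}$ is. The probability $F$ is affine in the inclusion probability of each sensor, with slope equal to the probability that the sensor is pivotal. Every inclusion probability equals $1-\mathrm e^{-z}$, so the chain rule gives Russo's formula

$$F'(z)=\mathrm e^{-z}\sum_{i\in\Omega\setminus\Delta}\Pr[i\text{ is pivotal}].$$

If $i$ is pivotal, then $T$ misses some $S_j$ that contains $i$. Hence the other $|S_j\setminus\Delta|-1$ sensors of $S_j\setminus\Delta$ have not arrived, and the event defining $f_{j,i}$ occurs. These two events involve disjoint sets of sensors. Therefore

$$F'(z)\le\sum_j\sum_{i\in S_j\setminus\Delta}\mathrm e^{-z|S_j\setminus\Delta|}f_{j,i}(z).$$

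Since $|S_j\setminus\Delta|=|\Delta\setminus S_j|+d-s$, comparison with (5) yields

$$F'(z)\le dr\,\mathrm e^{-(d-s)z}\,\pi_1.\tag{6}$$

Put $z_0=(\ln r)/d$ and $z_1=\ln(2r)/\eta$. As $1\le\eta\le d$, we have $z_0<z_1$. By (4), $F(z_0)\le r^\theta\pi_0$. By (6), $F'(z)\le d\,r^\theta\pi_1$ for $z\ge z_0$. A union bound over $j$ gives $F(z_1)\ge1-r\mathrm e^{-\eta z_1}=1/2$. Consequently,

$$\frac12\le r^\theta\pi_0+z_1d\,r^\theta\pi_1\le\frac d\eta\,r^\theta\,(1+\ln(2r))\max\{\pi_0,\pi_1\}.$$

The claim follows from $2\mathrm e<6$. ∎

The bound is weakest when $\eta$ is small, that is, when $\Delta$ nearly coincides with some $S_j$. There are few such attacks, and the next proof uses this.

**Theorem 1.** *Let the system be $q$-eigenvalue observable with $q\ge s$, let $\delta\in(0,1)$, and set*

$$N=\left\lceil 6\,s\,r^{\theta}\ln(6r)\ln(d^2r/\delta)\right\rceil.$$

*With probability at least $1-\delta$, the at most $2N$ sets returned by Algorithm 1 form an $s$-bank.*

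*Proof.* The returned sets lie in $\Omega$ and $|\Omega|>s$, so it suffices to avoid every $s$-subset of $\Omega$. Group these subsets by their value of $\eta\in\{d-s,\dots,d\}$.

A set $\Delta$ in group $\eta$ is determined by a minimizing index $j$, the $\eta$ sensors of $S_j\setminus\Delta$, and the $\eta-(d-s)$ sensors of $\Delta\setminus S_j$. The group thus has at most $rd^\eta(dr)^\eta\le(dr)^{2\eta}$ members. It also has at most $(dr)^s$ members. Its size is therefore at most $(dr)^\mu$, where $\mu=\min\{s,2\eta\}\ge1$.

From $d\le s+\eta$ we get $d\mu\le s\mu+\eta\mu\le3s\eta$. By Lemma 1, one round produces a set avoiding a given $\Delta$ in the group with probability at least $\mu/(6sr^\theta\ln(6r))$. The probability that some member of the group is never avoided is then at most

$$(dr)^\mu\exp\!\big(-\mu\ln(d^2r/\delta)\big)=(\delta/d)^\mu\le\delta/d.$$

Summing over the at most $d$ groups completes the proof. ∎

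**Remark 1.** The bank is drawn once, offline. On the event of Theorem 1 it works for all attacks simultaneously, so it need not be kept secret.

### B. The size is optimal up to logarithmic factors

A simple example shows that the product of $s$ and $r$ can be necessary.

**Example 1.** Let $A$ be diagonal with $r\ge2$ distinct entries. Take $r$ groups of $w\ge2$ sensors, where the sensors in group $j$ observe every eigenvalue except $\lambda_j$. Let $s=q=(r-1)w-1$. A set is observable exactly when it meets two groups, so a smallest bank may be taken to consist of pairs. These pairs form a graph on $rw$ vertices with no independent set of size $p-s=w+1$. By Turán's theorem, such a graph has at least $w\binom r2$ edges. Equality is attained by $w$ disjoint cliques, each with one sensor per group. The smallest bank therefore has exactly $(s+1)r/2$ members.

For general parameters, let $\beta(s,q,r)$ be the largest size of a smallest $s$-bank, over all $q$-eigenvalue observable systems with $r$ distinct eigenvalues.

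**Theorem 2.** *For all $1\le s\le q$ and $r\ge1$, with $\Lambda=\lceil\ln(6dr)\rceil$,*

$$\frac{s\,r^{s/(q+1)}}{30\,\Lambda^4}\ \le\ \beta(s,q,r)\ \le\ 26\,\Lambda^2\,s\,r^{s/(q+1)}.$$

*The lower bound holds even for diagonal $A$ and scalar sensors.*

*Proof.* Theorem 1 with $\delta=1/2$ has $N\le12\Lambda^2sr^\theta+1$, which gives the upper bound.

For the lower bound, take $A=\operatorname{diag}(1,\dots,r)$. Given $d$-sets $S_1,\dots,S_r\subseteq[p]$, let the $j$th entry of the row $C_i$ be $1$ if $i\in S_j$ and $0$ otherwise. This system is $q$-eigenvalue observable, and its observable sets are exactly the transversals.

Note that $\Lambda\ge3$ and $\ln r\le\Lambda-1$. Put $r_0=r/(11\Lambda^3)$. Every bank has more than $s$ members, since otherwise the attacker could take one sensor from each. This settles the case $r_0\le1$. Assume now $r_0>1$, and set

$$w=d\Lambda,\qquad p=\lfloor w\,r_0^{1/d}\rfloor\ge w.$$

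*Step 1: the sets $S_j$ can be chosen so that every $w$-subset of $[p]$ contains one of them.* Draw them independently and uniformly. A fixed $w$-set contains $S_j$ with probability $\psi=\prod_{a=0}^{d-1}\frac{w-a}{p-a}$. Since $w-a\ge w(\Lambda-1)/\Lambda$, Bernoulli's inequality gives

$$\frac{p-a}{w-a}\le1+\frac{\Lambda}{\Lambda-1}\Big(\frac pw-1\Big)\le\Big(\frac pw\Big)^{\Lambda/(\Lambda-1)}.$$

Hence $1/\psi\le r_0^{\Lambda/(\Lambda-1)}\le\mathrm e\,r_0$, and so $r\psi>4\Lambda^3$.

We also have $\ln\binom pw\le4\Lambda^3$. Indeed, if $d\le\Lambda$, then

$$\ln\tbinom pw\le w\big(1+\ln(p/w)\big)\le d\Lambda+\Lambda\ln r_0\le2\Lambda^2.$$

If $d>\Lambda$, then $(\ln r_0)/d<1$, so $r_0^{1/d}\le1+2(\ln r_0)/d$. This gives $p-w\le2\Lambda^2$ and $p\le3d^2$, whence $\ln\binom pw\le(p-w)\ln p\le4\Lambda^3$.

The probability that some $w$-set contains no $S_j$ is thus at most $\binom pw\mathrm e^{-r\psi}<1$. Fix a choice for which no such $w$-set exists.

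*Step 2: every bank $\mathcal B$ of this system is large.* By Step 1, an observable set omits at most $w-1$ sensors. Let $s_0=\lfloor s/\Lambda\rfloor$, and let $\Delta$ be a uniform subset of $[p]$ of size $s-s_0$. A given member of $\mathcal B$ avoids $\Delta$ with probability at most

$$\Big(\frac{w-1}p\Big)^{s-s_0}\le\Big(\frac w{p+1}\Big)^{s-s_0}\le r_0^{-(s-s_0)/d}.$$

On the other hand, at least $s_0+1$ members avoid each such $\Delta$. Otherwise, adding one sensor from each of them to $\Delta$ would give an attack on at most $s$ sensors that meets every member. Taking expectations and using $r_0^{s_0/d}\le r_0^{1/\Lambda}\le\mathrm e$, we obtain

$$|\mathcal B|\ge(s_0+1)\,r_0^{(s-s_0)/d}\ge\frac{s\,r_0^\theta}{\mathrm e\Lambda}\ge\frac{s\,r^\theta}{11\,\mathrm e\,\Lambda^4}.$$

Since $11\mathrm e<30$, the proof is complete. ∎

Up to logarithmic factors, the worst-case size therefore decreases from $sr$ to $s\sqrt r$ as $q$ grows from $s$ to $2s$, provided $s\ge\ln r$.

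### C. Extension to sparse observable systems

If $\nu_j>1$, there may be no single sensor that observes $\lambda_j$. For this case we introduce the weight

$$\Phi(\Gamma)=\max\Big\{1,\sum_{j:\,\nu_j(\Gamma)>0}L^{\nu_j(\Gamma)}\Big\},$$

which can be evaluated by $r$ rank computations.

> **Algorithm 2** (Bank for a $q$-sparse observable system)
>
> Repeat the following $N$ times independently, and return the $N$ final sets.
>
> 1. Set $\Gamma=\emptyset$.
> 2. While $\Gamma$ is not observable, add a sensor $i\notin\Gamma$, drawn with probability proportional to $\Phi(\Gamma\cup\{i\})$.

**Theorem 3.** *Let the system be $q$-sparse observable with $q\ge s$, let $\delta\in(0,1)$, and set*

$$N=\Big\lceil\ln(p^s/\delta)\sum_{j\in[r]}L^{\nu_j}\Big\rceil.$$

*With probability at least $1-\delta$, Algorithm 2 returns an $s$-bank.*

*Proof.* Let $\Gamma$ be unobservable, and put $J=\{j:\nu_j(\Gamma)>0\}\ne\emptyset$. For every sensor $i$,

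$$\Phi(\Gamma\cup\{i\})\le\sum_{j\in J}L^{\nu_j(\Gamma\cup\{i\})}.$$

For $j\in J$, choose an eigenvector $\xi$ of $\lambda_j$ with $C_i\xi=0$ for all $i\in\Gamma$. By $q$-sparse observability, at least $d$ sensors satisfy $C_i\xi\ne0$. They lie outside $\Gamma$, and adding any one of them lowers $\nu_j(\Gamma)$. Since $d-d/L=s$,

$$Z(\Gamma):=\sum_{i\notin\Gamma}\Phi(\Gamma\cup\{i\})\le\sum_{j\in J}L^{\nu_j(\Gamma)}\Big(p-|\Gamma|-d+\frac dL\Big)=(p-|\Gamma|-s)\,\Phi(\Gamma).\tag{7}$$

Fix $\Delta$ with $|\Delta|=s$. We claim that a run continued from a set $\Gamma$ avoiding $\Delta$ ends in a set avoiding $\Delta$ with probability at least $1/\Phi(\Gamma)$. This is clear when $\Gamma$ is observable, and in particular when $\Gamma=[p]\setminus\Delta$. For unobservable $\Gamma$, downward induction on $|\Gamma|$ and (7) bound the probability from below by

$$\sum_{i\notin\Gamma\cup\Delta}\frac{\Phi(\Gamma\cup\{i\})}{Z(\Gamma)}\cdot\frac1{\Phi(\Gamma\cup\{i\})}=\frac{p-|\Gamma|-s}{Z(\Gamma)}\ge\frac1{\Phi(\Gamma)}.$$

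Each run thus avoids $\Delta$ with probability at least $1/\sum_jL^{\nu_j}$. A union bound over the at most $p^s$ choices of $\Delta$ finishes the proof. ∎

Since $L\le s+1$, this bank has polynomial size whenever the geometric multiplicities are bounded.

**Remark 2.** Exponential dependence on the multiplicity is unavoidable. Let $A=I_\nu$, with $p=q+\nu$ scalar sensors of which any $\nu$ are linearly independent. This system is $q$-sparse observable, and every observable set has at least $\nu$ sensors. Averaging over a uniform $s$-set shows that every bank has size at least

$$\binom p\nu\Big/\binom{p-s}\nu=\prod_{a=0}^{\nu-1}\frac{d+a}{d-s+a}\ge L^\nu\exp\Big(-\frac{\nu^2}{2(d-s)}\Big).$$

## IV. Efficient safe control under measurement noise

We now turn to Problem 2. The filter below computes one estimate for each member of a bank and checks it against all sensors.

### A. Safety filter based on a bank

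We say that a bank has *gain* $\kappa$ if each member $\Gamma$ comes with a real matrix $W_\Gamma$ satisfying

$$W_\Gamma\mathcal O_\Gamma=I,\qquad\|\mathcal OW_\Gamma\|_\infty\le\kappa.\tag{8}$$

Any choice of left inverses gives a finite gain, which can be computed offline. For the banks of Algorithm 1, we can bound the gain in terms of single sensors.

Let $P_j$ be the spectral projection onto the generalized eigenspace $V^j$. If sensor $i$ observes $\lambda_j$, then the complex invariant subspace $\ker\mathcal O_i\cap V^j$ contains no eigenvector, so it is zero. As $P_j$ is a polynomial in $A$, it maps $\ker\mathcal O_i$ into this subspace. We may therefore fix a matrix $G_{j,i}$ with $G_{j,i}\mathcal O_i=P_j$. The estimate $G_{j,i}Y_i$ plays the role of the substate computed in the pre-processing of [1]. We say that these estimators have *modal gain at most* $\kappa$ if

$$\sum_{j\in[r]}\ \max_{i\text{ observing }\lambda_j}\|o\,G_{j,i}\|_1\le\kappa\quad\text{for every row }o\text{ of }\mathcal O.\tag{9}$$

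For a transversal $\Gamma$, choose $i_j\in\Gamma\cap S_j$ and define $W_\Gamma Y_\Gamma=\operatorname{Re}\sum_jG_{j,i_j}Y_{i_j}$. Then (8) follows from $\sum_jP_j=I$ and (9).

One can take $\kappa=1$ if $A$ is diagonal with distinct entries in $[-1,1]$ and every output is a state coordinate, by reading each coordinate at time $0$. The gain can be large when a sensor must separate nearby eigenvalues.

> **Algorithm 3** (Bound on $M(\epsilon)$ from a bank of gain $\kappa$)
>
> 1. For each $\Gamma\in\mathcal B$, compute $\hat x_\Gamma=W_\Gamma Y_\Gamma$.
> 2. Accept $\Gamma$ if $\|Y_i-\mathcal O_i\hat x_\Gamma\|_\infty\le(1+\kappa)\epsilon$ for at least $p-s$ sensors $i$.
> 3. For $k\in[l]$, return $[\widehat M]_k=\max_{\Gamma\text{ accepted}}\big(K_k\hat x_\Gamma+\epsilon\|K_kW_\Gamma\|_1\big)$.

Step 3 maximizes $K_kx$ over the union of zonotopes

$$\widehat{\mathcal X}=\bigcup_{\Gamma\text{ accepted}}\{\hat x_\Gamma+W_\Gamma\omega:\|\omega\|_\infty\le\epsilon\}.$$

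The proposed filter is

$$\min_u\|u-u_{\rm nom}\|\quad\text{s.t.}\quad HBu\ge\widehat M+Q.\tag{10}$$

**Theorem 4.** *Let $\mathcal B$ be an $s$-bank of gain $\kappa$. For all data generated by (1),*

$$\mathcal X(\epsilon)\subseteq\widehat{\mathcal X}\subseteq\mathcal X((1+2\kappa)\epsilon),\qquad M(\epsilon)\le\widehat M\le M((1+2\kappa)\epsilon).$$

*Moreover, the following statements hold.*

1. *If (10) is feasible and its solution is applied at every time $\tau\ge\tau_0$, then $h(x(\tau))\ge(1-\gamma)^{\tau-\tau_0}h(x(\tau_0))$. In particular, $x(\tau_0)\in\mathcal C$ implies $x(\tau)\in\mathcal C$ for all $\tau\ge\tau_0$.*
2. *If the exact filter at level $(1+2\kappa)\epsilon$ is feasible for the current data, then so is (10), and its optimal cost is no larger.*

*Proof.* Let $x\in\mathcal X(\epsilon)$ and $\Delta=\{i:\|Y_i-\mathcal O_ix\|_\infty>\epsilon\}$. As $|\Delta|\le s$, some $\Gamma\in\mathcal B$ avoids $\Delta$. The vector $\omega=\mathcal O_\Gamma x-Y_\Gamma$ then satisfies $\|\omega\|_\infty\le\epsilon$ and $x=\hat x_\Gamma+W_\Gamma\omega$. For $i\notin\Delta$,

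$$\|Y_i-\mathcal O_i\hat x_\Gamma\|_\infty\le\|Y_i-\mathcal O_ix\|_\infty+\|\mathcal O_iW_\Gamma\omega\|_\infty\le(1+\kappa)\epsilon.$$

Hence $\Gamma$ is accepted and $x\in\widehat{\mathcal X}$.

Conversely, let $\Gamma$ be accepted and $\|\omega\|_\infty\le\epsilon$. Adding $W_\Gamma\omega$ to $\hat x_\Gamma$ changes each residual by at most $\kappa\epsilon$, so the resulting point lies in $\mathcal X((1+2\kappa)\epsilon)$.

Maximizing $K_kx$ over the three nested sets gives the bounds on $\widehat M$. By the lower bound, every input feasible for (10) satisfies the CBF condition at the true state, and Claim 1 follows by induction. The upper bound gives Claim 2. ∎

Algorithm 3 needs three matrix-vector products for each member of the bank. Combining Theorems 1 and 4 gives the following.

**Corollary 1.** *Let the system be $q$-eigenvalue observable with $q\ge s$, with given estimators of modal gain at most $\kappa$. With probability at least $1-\delta$ over one offline run of Algorithm 1, Algorithm 3 solves Problem 2 with $c=1+2\kappa$ for all admissible attacks and noise signals. The offline and online running times are polynomial in the system dimensions, $t$ and $\ln(1/\delta)$.*

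**Remark 3.** The fast bound $\overline M$ of [1] maximizes separately in each eigenspace, and has no guarantee of this kind. Take a diagonal system with two distinct eigenvalues, two full-state sensors, $s=q=1$, $\epsilon=0$ and $K=[1\ \ 1]$. If the sensors report the trajectories starting at $(0,0)$ and $(a,-a)$, then $M(0)=0$, whereas $\overline M=|a|$.

### B. Discussion on conservatism

The factor $1+2\kappa$ comes from two triangle inequalities, but it cannot be improved. One of our two statements uses the *Almost-Exponential Time Hypothesis* (Almost-ETH) [17]: for every constant $\zeta>0$, no algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\zeta}})$.

**Theorem 5.** *Fix a rational $\kappa\ge1$ and a constant $1\le c<1+2\kappa$. Consider $s$-eigenvalue observable systems with diagonal $A$, vector-valued sensors, estimators of modal gain at most $\kappa$, and $\epsilon=1$.*

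1. *For infinitely many $n$, there are such a system with $p=n$ sensors and data generated by (1) for which every family of convex sets with union between $\mathcal X(1)$ and $\mathcal X(c)$ has $2^{\Omega(n)}$ members.*
2. *Assuming Almost-ETH, no deterministic algorithm with running time polynomial in the input length returns a value in $[M(1),M(c)]$ for all such systems with rational matrices and data, even when $l=1$.*

The first claim is unconditional. The reduction for the second is deterministic, so it also excludes bounded-error randomized algorithms if the hypothesis is assumed for them. Both claims are proved in the Appendix.

## V. Numerical comparison

Table I evaluates the bounds for $p=100$, $s=20$, $r=50$ simple eigenvalues and $\delta=10^{-9}$. The entries are rounded values of formulas and are not measured running times.

**Table I.** Number of subsets or combinations examined at each time step.

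| $q$ | All subsets [2], [3] | $\lfloor L\rfloor^r$ from [1] | Theorem 1 | Theorem 3 |
|---|---|---|---|---|
| 20 | $5.4\times10^{20}$ | $1.3\times10^{66}$ | $1.7\times10^{6}$ | $1.2\times10^{5}$ |
| 25 | $5.4\times10^{20}$ | $1.3\times10^{30}$ | $8.6\times10^{5}$ | $2.4\times10^{4}$ |
| 30 | $5.4\times10^{20}$ | $1.1\times10^{15}$ | $5.4\times10^{5}$ | $1.6\times10^{4}$ |

Theorem 1 has the optimal order of growth up to logarithms. At this problem size, Theorem 3 gives the smaller bank because its constant and logarithmic factors are smaller.

## VI. Conclusion

For $q$-eigenvalue observable systems with $q\ge s$, a fixed family of about $s\,r^{s/(q+1)}$ observable sensor subsets always contains an intact one, and in the worst case this number is necessary up to logarithmic factors. With bounded measurement noise, such a family yields a polynomial-time safety filter whose conservatism is at most an inflation of the noise level by $1+2\kappa$. As in [1] and [3], safety requires the filter to remain feasible. Both bank constructions are randomized, and we do not know a deterministic polynomial-time construction.

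## Appendix: Proof of Theorem 5

Put $b=-1+(c-1)/\kappa$, so that $-1\le b<1$. Both claims use the following family of instances.

Take sets $T_1,\dots,T_p\subseteq[r]$ and an integer $1\le w<p$. Let $s=p-w$ and $n=t=r$, and let $A$ be diagonal with entries $\lambda_j=j/(4r)$. Let $C_i$ be the $r\times r$ diagonal matrix whose $j$th diagonal entry is $\kappa$ for $j\in T_i$ and $1$ otherwise. Every sensor observes every eigenvalue, so the system is $s$-eigenvalue observable. The estimates $[y_i(0)]_j/[C_i]_{jj}$ of the $j$th coordinate have modal gain at most $\kappa$.

Let the inputs be zero. Set $[y_i(\tau)]_j=-(\kappa+1)\lambda_j^\tau$ for $j\in T_i$, and $[y_i(\tau)]_j=0$ otherwise. Then

$$\|Y_i-\mathcal O_ix\|_\infty=\max\Big\{\max_{j\in T_i}|\kappa x_j+\kappa+1|,\ \max_{j\notin T_i}|x_j|\Big\}.\tag{11}$$

In particular, the data is generated by (1) with $x(0)=-\mathbf 1$ and $\epsilon=1$. For $I\subseteq[p]$, write $T(I)=\bigcup_{i\in I}T_i$. Two facts follow directly from (11).

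**(a)** If $|I|=w$, then the point $x^I$ with entries $-1$ on $T(I)$ and $+1$ elsewhere belongs to $\mathcal X(1)$.

**(b)** If $x\in\mathcal X(c)$, then there is a set $I$ with $|I|=w$ such that $x_j\le b$ on $T(I)$ and $x_j\le c$ elsewhere.

*Proof of Claim 1.* Put $\alpha=(1-b)/2\in(0,1]$. For any $w\ge1$, take $p=r=w\lceil16^{1/\alpha}\rceil$ and $T_i=\{i\}$. Let $\mathcal Z\subseteq\mathcal X(c)$ be convex, and suppose that the family $\mathcal F=\{I:|I|=w,\ x^I\in\mathcal Z\}$ is nonempty.

The average of the points $x^I$, $I\in\mathcal F$, lies in $\mathcal Z$. Its $j$th entry is $1-2\phi_j$, where $\phi_j$ is the fraction of members of $\mathcal F$ that contain $j$. By (b), there is a $w$-set $J$ with $\phi_j\ge\alpha$ for all $j\in J$. The mean of $|I\cap J|$ over $\mathcal F$ is thus at least $\alpha w$. Since $|I\cap J|\le w$, at least a fraction $\alpha/2$ of $\mathcal F$ satisfies $|I\cap J|\ge\alpha w/2$.

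Among all $w$-sets $I$, a union bound over the subsets of $J$ shows that the fraction with this property is at most $2^w(w/r)^{\alpha w/2}\le2^{-w}$. Hence $|\mathcal F|\le(2/\alpha)2^{-w}\binom rw$. By (a), covering $\mathcal X(1)$ requires at least $\alpha2^{w-1}=2^{\Omega(n)}$ convex subsets of $\mathcal X(c)$. ∎

*Proof of Claim 2.* The density of a subgraph on $k$ vertices is its number of edges divided by $\binom k2$. Manurangsi [17, Theorem 1] proves the following under Almost-ETH, for every constant $\zeta\in(0,1)$. Given a graph on $n_G$ vertices and $k\le n_G$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $2^{-(\log_2n_G)^{1-\zeta}}$. In particular, the same holds for every constant positive density threshold.

Fix a rational $\sigma$ with $0<\sigma<(1-b)/(c+3)$, and use the threshold $\sigma^4/8$. Let the graph have vertex set $[n_G]$ and $p$ edges, and put $w=\binom k2$. We may assume $k\ge2$ and $p>w$, since otherwise the existence of a $k$-clique is easy to decide.

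Choose a prime $\varrho$ with $n_G/\sigma\le\varrho\le2\lceil n_G/\sigma\rceil$. Index the $r=\varrho^2$ coordinates by pairs $(a_1,a_2)\in\mathbb Z_\varrho^2$. Such a coordinate *marks* the vertex $v$ if

$$(a_1v+a_2)\bmod\varrho<\lfloor\sigma\varrho/k\rfloor.$$

A uniform coordinate marks the vertices pairwise independently, each with the same probability $\rho\in[\sigma/(2k),\sigma/k]$. The sensors are the edges of the graph, and $T_i$ consists of the coordinates that mark an endpoint of edge $i$. Finally, take $B=I$, $g=0$, $\gamma=1/2$ and $H=r^{-1}\mathbf 1^\top A^{-t}(\tfrac12I-A)^{-1}$, so that $K=r^{-1}\mathbf 1^\top$. The instance can be written down in polynomial time.

Suppose that the graph has a $k$-clique, with edge set $I$. Then $|T(I)|\le k\rho r\le\sigma r$, and (a) gives

$$M(1)\ge1-2\sigma.$$

Suppose instead that all $k$-vertex subgraphs have density at most $\sigma^4/8$. Let $I$ be any set of $w$ edges, and let $k'\ge k$ be the number of their endpoints. A uniform $k$-subset of these endpoints has expected density at least

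$$\frac{k(k-1)}{k'(k'-1)}\ge\frac{k^2}{2k'^2}.$$

Hence $k'\ge2k/\sigma^2$. By Chebyshev's inequality, the fraction of coordinates that mark none of these endpoints is at most $1/(k'\rho)\le\sigma$. Thus $|T(I)|\ge(1-\sigma)r$ for every such $I$, and (b) gives

$$M(c)\le b+\sigma(c-b)\le b+\sigma(c+1)<1-2\sigma.$$

Comparing any value in $[M(1),M(c)]$ with $1-2\sigma$ therefore distinguishes the two cases. ∎
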